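\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{game}[theorem]{Game}
\surroundwithmdframed{game}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DeltaK}{\Delta([K])}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Mixing scales in the concentration game:\\ balanced ledgers and the cost of an unknown horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
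In Balsubramani's concentration game, the regret of exponential weights is an exact sum of a loss, a drift, and a transport term. For a comparator budget $\Gamma$ fixed in advance, this gives regret about $2\sqrt2\sqrt{\Gamma V}$ at intrinsic time $V$.
We extend the identity to potentials that hold a continuum of scales, and give a learner whose drift cancels its loss.
Its regret is $(2+o(1))\sqrt{V\,\KL}+O(\KL)$ as the comparator's relative entropy $\KL$ grows, for all comparators and horizons at once.
The constant is optimal, and the bound has no $\log V$, $\log\log T$, or dimension term.
The intrinsic time has to be redefined for this: on the original clock, we prove that no learner improves $2\sqrt2$.
For $K$ experts and losses in $[0,1]$, the same construction has regret at most $\sqrt{T(\log K+\log\log K+3)/2}$ at every $T$, and a lower bound shows that the term $\log\log K$ is necessary, with coefficient one.
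An unknown horizon therefore costs a factor $1+(\frac12+o(1))\log\log K/\log K$ over $\sqrt{T\log K/2}$.
This factor was previously known to lie between $1-o(1)$ and $1+O(\sqrt{\log\log K/\log K})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner who knows the comparator's complexity $\Gamma$ and the total difficulty $V$ of the losses can hold its regret to $2\sqrt{\Gamma V}$.
Tuning the learning rate online removes the need to know $V$, but it costs a factor $\sqrt2$ and still uses $\Gamma$.
This paper determines when these costs can be avoided.

\subsection{The game and the existing envelope}

\begin{game}[Open-ended concentration game]
\label{game:open}
A prior $\pi\in\DeltaK$ of full support is given, with $K\ge2$, and $S_0=0$. In round $t=1,2,\dots$:
\begin{enumerate}[nosep]
\item The learner chooses $p_t\in\DeltaK$ as a function of the earlier losses.
\item Nature reveals a loss vector $c_t\in\R^K$.
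\item The state becomes $S_t=S_{t-1}+z_t$, where $z_t=\inner{p_t}{c_t}\1-c_t$.
\end{enumerate}
Nature may stop after any round $T$. The regret against $\nu\in\DeltaK$ is $R_T(\nu)=\inner{\nu}{S_T}$.
\end{game}

Balsubramani \cite{B26} studies the Gibbs play $p_t(i)\propto\pi(i)e^{\eta_tS_{t-1}(i)}$ and measures a run by
\begin{equation}\label{eq:own-clock}
U_T=\sum_{t\le T}Q_{\eta_t}(p_t,z_t),\qquad Q_\eta(p,z)=\eta^{-2}\log\sum_ip(i)e^{\eta z(i)} .
\end{equation}
We call $U_T$ the \emph{play clock}, and set $Q_0(p,z)=\frac12\Var_p(z)$ by continuity.
The main theorem of that paper \cite[Theorem~4.3]{B26} writes $R_T(\nu)$ as a ledger with three entries: the loss $\sum_t\eta_tQ_{\eta_t}(p_t,z_t)$, a drift from changes of scale, and a relative-entropy transport.
Its quantitative form \cite[Theorem~4.4]{B26} uses scales $\eta_t\le1$ tuned to a budget $\Gamma$, and gives
\begin{equation}\label{eq:old}
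R_T(\nu)\le2\sqrt2\,\sqrt{\Gamma U_T}+\Gamma+\max_{t\le T}Q_{\eta_t}(p_t,z_t)
\qquad\text{whenever }\KL(\nu\|\pi)\le\Gamma .
\end{equation}
The proof of \eqref{eq:old} uses only the sign of the drift.

\subsection{Main results}

We extend the ledger to a wider class of potentials (Proposition~\ref{prop:ledger}) and choose one whose drift repays the whole loss.
Write
\begin{equation}\label{eq:Lambda}
\Lambda_\nu=\KL(\nu\|\pi)+\log\bigl(8\,\KL(\nu\|\pi)+16\bigr).
\end{equation}
The resulting learner takes a unit of loss $b>0$ and no budget. For all real losses, all $T$, and all $\nu$, it satisfies (Theorem~\ref{thm:main})
\[
R_T(\nu)\le2\sqrt{V_T\Lambda_\nu}+2\sqrt{V_T}+b\Lambda_\nu .
\]
The \emph{balanced clock} $V_T$ is defined by an equation that returns the play clock when there is only one scale.
For bounded losses, each increment of $V_T$ is at most half the variance of $c_t$ under explicit predictable weights.
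Earlier bounds of this kind \cite{FHPQW26,Luo26} carry a term in $\log V_T$, $\log K$, or $\log\log T$.

The change of clock cannot be avoided.
On the play clock, the constant $2\sqrt2$ is the best possible for every $\Gamma$, among all learners (Theorem~\ref{thm:own}).

For losses in $[0,1]$ the guarantees can be compared directly, in rounds (Table~\ref{tab:compare}).
The best earlier result for large $K$ is that of Cai et al.\ \cite{Cai26}, who first removed the factor $\sqrt2$ against the best expert.
We reduce their relative error to the order of its square (Theorem~\ref{thm:rounds}) and prove that the new error term is asymptotically exact (Theorem~\ref{thm:lower}).
Theorem~\ref{thm:rounds} also attains the optimal leading constant for all comparators simultaneously.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Direction & $L$ in $\max_iS_T(i)\approx\sqrt{TL/2}$\\
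\midrule
Envelope \eqref{eq:old} & upper & $2\log K$\\
Cai et al.\ \cite{Cai26} & upper & $\log K+O(\sqrt{\log K\,\log\log K})$\\
Theorem~\ref{thm:rounds} & upper & $\log K+\log\log K+3$\\
Theorem~\ref{thm:lower} & lower & $\log K+\log\log K-3\log\log\log K-O(1)$\\
Fixed-horizon bound \cite{CB97} & lower & $(1-o(1))\log K$\\
\bottomrule
\end{tabular}
\caption{Regret to the best of $K$ experts, for losses in $[0,1]$ and an unknown horizon.}
\label{tab:compare}
\end{table}

All proofs are in Appendix~\ref{app:proofs}.

\section{Links, potentials, and the general ledger}
\label{sec:ledger}

A \emph{link} is a convex, nondecreasing, continuously differentiable function $\phi:\R\to\R$ that is bounded below and has $\phi'(y)\to\infty$ as $y\to\infty$.
Its potential is the optimized certainty equivalent \cite{BT07}
\begin{equation}\label{eq:W}
W_\phi(S)=\min_{\lambda\in\R}\Bigl\{\lambda+\sum_i\pi(i)\,\phi(S(i)-\lambda)\Bigr\}.
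\end{equation}
Since $\phi'$ runs from $0$ to $\infty$, a minimizing \emph{shift} $\lambda$ exists. It is characterized by the condition that
\[
\rho_{\phi,S}(i)=\pi(i)\,\phi'(S(i)-\lambda)
\]
is a probability vector. Each coordinate is monotone in $\lambda$, so this vector does not depend on the choice of minimizer.

Let $\phi^*$ be the convex conjugate of $\phi$, which is finite on $[0,\infty)$.
With $r_i=\nu(i)/\pi(i)$ and $y_i=S(i)-\lambda$, define the complexity and the gap of a comparator by
\begin{align}
\Omega_\phi(\nu)&=\sum_i\pi(i)\,\phi^*(r_i),\notag\\
G_\phi(\nu,S)&=\Omega_\phi(\nu)+W_\phi(S)-\inner{\nu}{S}
=\sum_i\pi(i)\bigl[\phi^*(r_i)+\phi(y_i)-r_iy_i\bigr].\label{eq:gap}
\end{align}
By the Fenchel--Young inequality, $G_\phi(\nu,S)\ge0$, with equality at $\nu=\rho_{\phi,S}$.

\begin{proposition}[Ledger for arbitrary links]
\label{prop:ledger}
Let $\phi_1,\dots,\phi_{T+1}$ be links and let $p_t=\rho_{\phi_t,S_{t-1}}$. Then $R_T(\nu)=P_T+D_T+B_T(\nu)$ for every $\nu$, where
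\begin{gather*}
P_T=\sum_{t\le T}\bigl[W_{\phi_t}(S_t)-W_{\phi_t}(S_{t-1})\bigr],\qquad
D_T=\sum_{t\le T}\bigl[W_{\phi_{t+1}}(S_t)-W_{\phi_t}(S_t)\bigr],\\
B_T(\nu)=\Omega_{\phi_{T+1}}(\nu)-G_{\phi_{T+1}}(\nu,S_T)-\Omega_{\phi_1}(\pi).
\end{gather*}
Every summand of $P_T$ is nonnegative.
\end{proposition}

For $\phi(y)=(e^{\eta y}-1)/\eta$, the potential is $\eta^{-1}\log\sum_i\pi(i)e^{\eta S(i)}$ and $\rho_{\phi,S}$ is the Gibbs play.
Moreover $\Omega_\phi(\nu)=\KL(\nu\|\pi)/\eta$ and $G_\phi(\nu,S)=\KL(\nu\|\rho_{\phi,S})/\eta$.
Exponential links with $\phi_{T+1}=\phi_T$ therefore recover \cite[Theorem~4.3]{B26}.
The telescoping is the usual one for follow-the-regularized-leader \cite{McM17}. The improvement comes from the choice of links.

\section{Mixing scales: the balanced ledger and its clock}
\label{sec:mixed}

\subsection{The mixed link and the balanced learner}

Fix $b>0$, which plays the role of the clip $\eta_t\le1$ in \cite{B26}.
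Put $\kappa(\eta)=\eta^2/(1-b|\eta|)$, and for $V\ge0$ define
\begin{equation}\label{eq:H}
H_V(y)=\int_0^{1/b}\frac{\cosh(\eta y)\,e^{-\kappa(\eta)V}-1}{\eta^2}\,d\eta,
\qquad \phi_V(y)=H_V(y_+).
\end{equation}
The integrand is bounded, locally uniformly in $(V,y)$, so $H_V(y)$ is jointly continuous.
It is even, smooth, and strictly convex in $y$, and strictly decreasing in $V$.
We write $W_V,\rho_{V,S},\Omega_V,G_V$ for the objects attached to $\phi_V$.

\begin{lemma}[Complexity under the mixed link]
\label{lem:complexity}
Each $\phi_V$ is a link, and $\Omega_V(\nu)\le2\sqrt{V\Lambda_\nu}+2\sqrt V+b\Lambda_\nu$ for every $\nu$.
For every $S$, the map $V\mapsto W_V(S)$ is continuous and strictly decreasing, with limit $-\infty$.
\end{lemma}

The \emph{balanced learner} starts from $V_0=0$ and plays $p_t=\rho_{V_{t-1},S_{t-1}}$.
After seeing $c_t$, it advances its clock to the solution $V_t$ of
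\begin{equation}\label{eq:balance}
W_{V_t}(S_t)=W_{V_{t-1}}(S_{t-1}).
\end{equation}
Proposition~\ref{prop:ledger} gives $W_{V_{t-1}}(S_t)\ge W_{V_{t-1}}(S_{t-1})$, so by the lemma there is a unique solution, and $V_t\ge V_{t-1}$.

This rule extends the definition of the play clock.
If $\phi_V$ is replaced by the single-scale link $(e^{\eta y-\eta^2V}-1)/\eta$, then $W_V$ is the log-partition potential minus $\eta V$, and \eqref{eq:balance} reads $V_t-V_{t-1}=Q_\eta(p_t,z_t)$.

The clock is controlled by a variance.
Let $\lambda_t$ be the shift for $W_{V_{t-1}}(S_{t-1})$, put $y_t(i)=S_{t-1}(i)-\lambda_t$, and define $q_t\in\DeltaK$ by
\begin{equation}\label{eq:q}
q_t(i)\propto\pi(i)\,\chi_{V_{t-1}}\bigl(y_t(i)_+\bigr)\,\1\{y_t(i)>-b\},
\qquad
\chi_V(y)=\int_0^{1/b}\frac{\cosh(\eta y)\,e^{-\kappa(\eta)V}}{1-b\eta/4}\,d\eta .
\end{equation}
Some $y_t(i)$ is positive, so $q_t$ is well defined, and it is known before $c_t$ is revealed.
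Since $H_V''\le\chi_V\le\frac43H_V''$, it weights the experts still in contention by curvature, as in \cite{FHPQW26,Luo26}.

\subsection{The exact identity and the envelope with constant two}

\begin{theorem}[Balanced ledger]
\label{thm:main}
For the balanced learner, the following hold for all losses in $\R^K$, all $T$, and all $\nu\in\DeltaK$.
\begin{enumerate}[label=(\alph*)]
\item The drift cancels the loss, $P_T+D_T=0$, so that $R_T(\nu)=\Omega_{V_T}(\nu)-G_{V_T}(\nu,S_T)-\Omega_0(\pi)$.
\item With $\Lambda_\nu$ as in \eqref{eq:Lambda},
\[
R_T(\nu)\le2\sqrt{V_T\Lambda_\nu}+2\sqrt{V_T}+b\Lambda_\nu .
\]
\item In any round with $\max_ic_t(i)-\min_ic_t(i)\le3b/4$, we have $V_t-V_{t-1}\le\frac12\Var_{q_t}(c_t)$.
\end{enumerate}
\end{theorem}

Taking $b=4/3$ and substituting (c) into (b) gives a bound in terms of variances alone.

\begin{corollary}[Dimension-free second-order bound]
\label{cor:variance}
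For losses in $[0,1]^K$ and $v_T=\sum_{t\le T}\Var_{q_t}(c_t)$,
\[
R_T(\nu)\le\sqrt{2v_T}\,\bigl(\sqrt{\Lambda_\nu}+1\bigr)+\tfrac43\Lambda_\nu
\qquad\text{for all }T\text{ and }\nu .
\]
\end{corollary}

Here $V_T\le v_T/2\le T/8$.
A leading constant below $2$ in (b), or below $\sqrt2$ in the corollary, would therefore contradict Theorem~\ref{thm:lower}.
At the other extreme, once one expert leads by enough, $q_t$ is a point mass and the clock stops.

The weight $\eta^{-2}$ in \eqref{eq:H} explains why no logarithm of the horizon appears.
In the limit $b=0$ it makes the link homogeneous, $\phi_V(y)=\sqrt V\phi_1(y/\sqrt V)$, and hence $\Omega_V=\sqrt V\,\Omega_1$.

\subsection{Why the play clock cannot be kept}

Write $L_\Gamma(S)=\sup\{\inner{\nu}{S}:\KL(\nu\|\pi)\le\Gamma\}$.
In the next theorem the learner may choose any plays $p_t$, and any scales $\eta_t\in[0,1]$ at which to evaluate \eqref{eq:own-clock}.

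\begin{theorem}[Sharp constant on the play clock]
\label{thm:own}
For every $0<C<2\sqrt2$ and $\Gamma_0>0$ there is a $K_0$ with the following property.
Let $K\ge K_0$, let $\pi$ be uniform, and let $\Gamma_0\le\Gamma\le\log K$.
Then for every learner and every $A<\infty$ there are losses $c_1,\dots,c_T\in[0,1]^K$ with
\[
L_\Gamma(S_T)>C\sqrt{\Gamma U_T}+A .
\]
\end{theorem}

For such losses the additive terms of \eqref{eq:old} are at most $\Gamma+1/8$.
So $2\sqrt2$ is the exact dimension-free constant on the play clock.
The case $\eta_t=0$ shows that the leading term $2\sqrt{\log K\sum_t\Var_{p_t}(c_t)}$ of AdaHedge \cite{dR14} is also optimal among all learners as $K\to\infty$.

\section{Counting rounds: the cost of an unknown horizon}
\label{sec:rounds}

In this section the losses lie in $[0,1]^K$.

\subsection{An explicit learner for every number of experts}

At $b=0$ and $V=t/8$, the mixture \eqref{eq:H} is a rescaling of
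\[
\psi(x)=x\int_0^xe^{s^2/2}\,ds-e^{x^2/2},
\]
the function used in \cite{HLPR20} to solve the two-expert problem.
It is even and strictly convex, with $\psi(0)=-1$ and $\psi''(x)=e^{x^2/2}$.
Let $\gamma_K$ be the unique positive root of
\begin{equation}\label{eq:gammaK}
\psi(\gamma)+(K-1)\,\psi\Bigl(\frac{\gamma}{K-1}\Bigr)=0 .
\end{equation}

For parameters $a>0$ and $\beta\ge0$, define the links
\[
F(x)=\min_{x'\ge x}\{a\psi(x')+\beta x'\},\qquad
\varphi_t(y)=\frac{\sqrt t}{2}\,F\Bigl(\frac{2y}{\sqrt t}\Bigr).
\]
The learner replaces the derivative of the link by a finite difference:
\begin{equation}\label{eq:secant}
p_t(i)=\pi(i)\bigl[\varphi_t(S_{t-1}(i)-\mu_t)-\varphi_t(S_{t-1}(i)-\mu_t-1)\bigr].
\end{equation}
The number $\mu_t$ is chosen so that these nonnegative weights sum to one.
This is possible because their sum decreases continuously from $\infty$ to $0$ as $\mu_t$ increases.

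\begin{theorem}[Anytime regret in rounds]
\label{thm:rounds}
The play \eqref{eq:secant} has the following guarantees at every $T\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Let $\pi$ be uniform, $x_0=-\gamma_K/(K-1)$, $a=K/(\psi'(\gamma_K)-\psi'(x_0))$, and $\beta=-a\psi'(x_0)$. Then
\[
\max_iS_T(i)\le\frac{\gamma_K}{2}\sqrt T\le\sqrt{\frac T2\bigl(\log K+\log\log K+3\bigr)} .
\]
\item Let $\pi$ be arbitrary, $a=1$, and $\beta=0$. Then for all $\nu\in\DeltaK$,
\[
R_T(\nu)\le\sqrt{\frac T2\bigl(\KL(\nu\|\pi)+\log2\bigr)}+\frac34\sqrt T .
\]
\end{enumerate}
\end{theorem}

At $K=2$, equation \eqref{eq:gammaK} gives $\gamma_2\approx1.3069$, the optimal constant of \cite{HLPR20}.
At $K=3$ it gives $\gamma_3\approx1.77$.

\subsection{A matching lower bound}

Let $\gamma_K^\star$ be the infimum of those $\gamma\ge0$ for which some learner and some $A<\infty$ satisfy $\max_iS_T(i)\le\frac\gamma2\sqrt T+A$ for all $T$ and all losses.

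\begin{theorem}[Second-order term of the anytime constant]
\label{thm:lower}
As $K\to\infty$,
\[
\log K+\log\log K-3\log\log\log K-O(1)\;\le\;\tfrac12(\gamma_K^\star)^2\;\le\;\log K+\log\log K+3 .
\]
In particular, $\gamma_K^\star=\sqrt{2\log K}\,\bigl(1+(\frac12+o(1))\frac{\log\log K}{\log K}\bigr)$.
\end{theorem}

With a known horizon, exponential weights guarantees $\sqrt{T\log K/2}$ \cite{CBL06}.
For all large $K$, no learner can guarantee this at every horizon.

Nature obtains the extra term from two sources.
First, it watches independent random walks for a short while and stops when one is unusually high. This gives about $\log K+\frac12\log\log K$.
Second, it splits the experts into two groups that take turns moving in lockstep, and it continues to a much longer stage only when the locked group has done well.
That group starts the next stage with a lead, which is worth a further $\frac12\log\log K$.
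When the locked group has not done well, nature stops and takes its comparator from the other group.

\section{Related work}
\label{sec:related}

The ledger and the envelope \eqref{eq:old} are from \cite{B26}, which builds on \cite{B26a}.
The closest result in rounds is by Cai et al.\ \cite{Cai26}.
They aggregate fixed-horizon learners over a moving grid of horizons and obtain regret $(1+O(\sqrt{\log\log K/\log K}))\sqrt{T\log K/2}$.
They also note that, for large $K$, no lower bound above $\sqrt{T\log K/2}$ was known.

The function $\psi$ and the use of its finite differences are due to Harvey, Liaw, Perkins, and Randhawa \cite{HLPR20}.
Harvey, Liaw, and Portella \cite{HLP24} and Zhang, Cutkosky, and Paschalidis \cite{ZCP22} used this potential for quantile and comparator-adaptive regret.
The first of these papers also reached the fixed-horizon leading constant for independent Brownian experts.
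The nearest precursor of Theorem~\ref{thm:rounds}(a) is \cite{HLP25}, which uses the same function to bound the expected sup-norm of a stopped $K$-dimensional martingale by $(\frac32+\sqrt{\log K/2})\,\E\sqrt\tau$ for increments in $[-\frac12,\frac12]$.
That inequality does not supply a learner against biased losses. Here the shift in \eqref{eq:W} and \eqref{eq:secant} absorbs the bias.
Such shifts are standard in follow-the-regularized-leader with $f$-divergences.
Negrea et al.\ \cite{N21} introduced root-logarithmic regularizers, which grow like our $\Omega_V$, and obtained the rate $\sqrt{T\,\KL}$ up to a constant factor.

Integrating over learning rates goes back to \cite{CV10,KvE15}, and setting a clock by holding a potential constant goes back to NormalHedge \cite{CFH09}.
Freund \cite{F16} asked for quantile regret controlled by a variance over actions.
Marinov and Zimmert \cite{MZ21} showed that adapting to all quantiles is impossible when that variance is taken under the play.
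Theorem~\ref{thm:own} concerns a different obstruction, which is present even when $\Gamma$ is known.

Freund, Harvey, Portella, Qi, and Wang \cite{FHPQW26} combine a constant-potential clock with curvature weights.
They prove $\eps$-quantile regret $O(\sqrt{v\log(v/\eps)})$ once their second moment $v$ exceeds $\log K$, and they announce a bound of order $\sqrt{(v+\log K)\log(1/\eps)}$.
Luo \cite{Luo26} obtains a dimension-free bound with leading term $2\sqrt{v\,(\log(1/\eps)+\log\log T)}$, using weights that depend on the current loss.
Orabona \cite{O26} removes the iterated logarithm from the data-independent bound for Squint.
Corollary~\ref{cor:variance} is second order, has none of these extra terms, and has leading constant $\sqrt2$.
In each of the second-order results, including ours, the weights come from the algorithm's own potential.

\section{Discussion}
\label{sec:discussion}

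The factor $\sqrt2$ in \eqref{eq:old} comes from measuring difficulty under the learner's play.
Every learner pays it on that clock, and it disappears on the balanced clock and in rounds.
We do not claim a pathwise ordering of the two clocks, so \eqref{eq:old} may be the smaller bound on a particular sequence.
The variance estimate in Theorem~\ref{thm:main}(c) also requires a known bound on the range of the losses.

Two questions remain. The bounds in Theorem~\ref{thm:lower} differ by $3\log\log\log K+O(1)$, and we do not determine $\gamma_K^\star$ exactly for any $K\ge3$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:ledger}}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
The sums telescope to $P_T+D_T=W_{\phi_{T+1}}(S_T)-W_{\phi_1}(0)$.
Since $\rho_{\phi_1,0}=\pi$, we have $G_{\phi_1}(\pi,0)=0$, that is, $W_{\phi_1}(0)=-\Omega_{\phi_1}(\pi)$.
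The identity now follows from \eqref{eq:gap} at $(\phi_{T+1},S_T)$.
Finally, $\inner{p_t}{z_t}=0$ and $G_{\phi_t}(p_t,S_{t-1})=0$, so the $t$-th summand of $P_T$ equals $G_{\phi_t}(p_t,S_t)\ge0$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:mixed}}

\begin{proof}[Proof of Lemma~\ref{lem:complexity}]
\emph{Growth of the derivative.}
Let $\Lambda>0$, $y=2\sqrt{V\Lambda}+b\Lambda$, and $\eta_*=\sqrt\Lambda/(\sqrt V+b\sqrt\Lambda)$. We claim that
\[
s\eta_*y-\kappa(s\eta_*)V\ge s\Lambda\qquad(0<s<1).
\]
For $V=0$ this is an equality.
For $V>0$, substitution gives $\eta_*y-\kappa(\eta_*)V=\Lambda$, and the claim follows from $\kappa(s\eta_*)\le s\kappa(\eta_*)$.
Since $e^{-k}\sinh x\ge\sinh(x-k)$ for $k\ge0$,
\begin{equation}\label{eq:growth}
H_V'(y)\ge\int_0^{\eta_*}\frac{\sinh(\eta y)}{\eta}\,e^{-\kappa(\eta)V}d\eta
\ge\int_0^1\frac{\sinh(s\Lambda)}{s}\,ds\ge\frac{\cosh\Lambda-1}{\Lambda}.
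\end{equation}
So $H_V'$ is unbounded. As $H_V'(0)=0$, the function $\phi_V$ is a link.

\emph{The conjugate.}
For $r\ge0$ put $\ell=\log(1+r)$ and $\Lambda(r)=\ell+\log(4(1+\ell))$.
Then $1\le\Lambda(r)\le2(1+\ell)$, so at $\Lambda=\Lambda(r)$ the right side of \eqref{eq:growth} is at least $e^\Lambda/(2\Lambda)-1\ge e^\ell-1=r$.
The solution $y_r\ge0$ of $H_V'(y_r)=r$ therefore satisfies
\begin{equation}\label{eq:yr}
y_r\le2\sqrt{V\Lambda(r)}+b\Lambda(r).
\end{equation}
Under the substitution $s=1/\eta-b$ we have $\kappa(\eta)=1/(s(s+b))\le s^{-2}$. Hence
\[
-H_V(0)\le\int_0^\infty\min\{1,V/s^2\}\,ds=2\sqrt V,
\qquad
\phi_V^*(r)=ry_r-H_V(y_r)\le ry_r+2\sqrt V .
\]
With $r_i=\nu(i)/\pi(i)$, this gives
\[
\Omega_V(\nu)\le2\sqrt V+\E_{i\sim\nu}\bigl[2\sqrt{V\Lambda(r_i)}+b\Lambda(r_i)\bigr].
\]
By Jensen's inequality and $\E_\nu[1/r_i]\le1$,
\begin{equation}\label{eq:log2}
\E_\nu\log(1+r_i)=\KL(\nu\|\pi)+\E_\nu\log(1+1/r_i)\le\KL(\nu\|\pi)+\log2 .
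\end{equation}
Since $\Lambda(r)$ is concave and increasing in $\ell$, it follows that $\E_\nu\Lambda(r_i)\le\Lambda_\nu$.
Concavity of the square root then gives the bound on $\Omega_V(\nu)$.

\emph{Dependence on $V$.}
At the minimizing shift, some coordinate has $\phi_V'>0$ and some coordinate has $\phi_V'\le1$.
So the shift lies in $[\min_iS(i)-y_1,\ \max_iS(i)]$, where $y_1$ is $y_r$ at $r=1$.
By \eqref{eq:yr}, these intervals lie in one compact set when $V$ is bounded, so $W_V(S)$ is continuous in $V$.
It is strictly decreasing because $\phi_V(y)$ is and the minimum is attained.
Finally, $W_V(S)\le\max_iS(i)+H_V(0)$, and $H_V(0)\to-\infty$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:ledger} with the link $\phi_{V_{t-1}}$ in round $t$.
By \eqref{eq:balance}, the $t$-th summands of $P_T$ and $D_T$ cancel. This is (a).
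Part (b) follows from Lemma~\ref{lem:complexity}, because $G_{V_T}\ge0$ and $\Omega_0(\pi)=\phi_0^*(1)\ge-\phi_0(0)=0$.

For (c), we first show that if $|\eta|<1/b$, $|u|\le3b/4$, and $0\le\Delta\le(3b/4)^2/8$, then
\begin{equation}\label{eq:scalar}
e^{\eta u-\kappa(\eta)\Delta}\le1+\eta u+\frac{\eta^2}{1-b|\eta|/4}\Bigl(\frac{u^2}2-\Delta\Bigr).
\end{equation}
Put $s=3b|\eta|/4$, so that $|\eta u|\le s<3/4$ and $\eta^2\Delta\le s^2/3$.
The exponential series gives $e^{\eta u}\le1+\eta u+\frac{\eta^2u^2/2}{1-s/3}$.
Using $e^{\eta u}\ge1-s$ and $1-e^{-k}\ge k/(1+k)$ for $k\ge0$, we also have
\[
e^{\eta u}\bigl(1-e^{-\kappa(\eta)\Delta}\bigr)
\ge\frac{(1-s)\,\eta^2\Delta}{1-4s/3+\eta^2\Delta}
\ge\frac{(1-s)\,\eta^2\Delta}{(1-s)(1-s/3)}
=\frac{\eta^2\Delta}{1-s/3}.
\]
Subtracting the second estimate from the first proves \eqref{eq:scalar}.

Multiply \eqref{eq:scalar} by $e^{\eta y-\kappa(\eta)V}$, average over the two signs of $\eta$, subtract $1$, and integrate against $\eta^{-2}d\eta$. The result is
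\begin{equation}\label{eq:one-step}
H_{V+\Delta}(y+u)\le H_V(y)+uH_V'(y)+\Bigl(\frac{u^2}2-\Delta\Bigr)\chi_V(y).
\end{equation}

Now take $V=V_{t-1}$, $y_i=y_t(i)$, $m=\inner{q_t}{z_t}$, $u_i=z_t(i)-m$, and $\Delta=\frac12\Var_{q_t}(c_t)$.
The range assumption gives $|u_i|\le3b/4$ and $\Delta\le(3b/4)^2/8$.
If $y_i>-b$, then monotonicity of the link, the inequality $\phi_{V+\Delta}\le H_{V+\Delta}$, and \eqref{eq:one-step} give
\[
\phi_{V+\Delta}(y_i+u_i)\le H_{V+\Delta}\bigl((y_i)_++u_i\bigr)
\le\phi_V(y_i)+u_i\phi_V'(y_i)+\Bigl(\frac{u_i^2}2-\Delta\Bigr)\chi_V\bigl((y_i)_+\bigr).
\]
If $y_i\le-b$, then $\phi_{V+\Delta}(y_i+u_i)=H_{V+\Delta}(0)\le\phi_V(y_i)$ and $\phi_V'(y_i)=0$, so the same upper bound holds without the last term.

When we average under $\pi$, the terms containing $\chi_V$ sum to zero, by the definitions of $q_t$ and $\Delta$.
Using the shift $\lambda_t+m$ in \eqref{eq:W}, we obtain
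\[
W_{V+\Delta}(S_t)\le W_V(S_{t-1})+m+\inner{p_t}{u}=W_V(S_{t-1})=W_{V_t}(S_t).
\]
The potential is strictly decreasing in the clock, so $V_t\le V+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:own}]
\emph{Constants.}
Fix $C<C_1<C_2<2\sqrt2$ and put $\vartheta=1-C_2^2/8\in(0,1)$.
Choose $\eps\in(0,1)$ so small that $C_1(1+\eps)/C_2=1-2\beta$ with $\beta>0$.
Put $\omega=\Gamma_0\min\{\beta/2,\ \vartheta\eps/36\}$, and choose $K_0$ with $K_0^{-\beta}\le\omega$.
Choose $\delta\in(0,\frac12]$ with $Ce^{\delta/2}<C_1$.
Suppose, for a contradiction, that some learner always has $L_\Gamma(S_T)\le C\sqrt{\Gamma U_T}+A$.

\emph{Nature's moves.}
In each round nature has one marked expert $i$. It gives that expert the loss $\frac12-g$, where $g=\pm\delta$, and gives every other expert the loss $\frac12$.
The state will always have the form $S=r\1+xe_i$, where $e_i$ is the $i$-th unit vector and $x\in\{0,\delta,2\delta,\dots\}$. The mark changes only when $x=0$.
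Writing $p=p_t(i)$, a round changes $(r,x)$ to $(r-pg,\ x+g)$.

Nature keeps a counter $u$, which starts at a large value $u_0$ and grows by $\frac12p\delta^2$ in each round.
For $\eta_t\le1$ we have $Q_{\eta_t}(p_t,z_t)\le\frac12e^\delta\Var_{p_t}(z_t)\le\frac12e^\delta p\delta^2$, so $U_T\le e^\delta u$.
The mixture of $e_i$ and $\pi$ with weight $\Gamma/\log K$ on $e_i$ has relative entropy at most $\Gamma$, by convexity.
For large $u_0$, the assumed guarantee thus implies that at all times
\begin{equation}\label{eq:guarantee}
r+\frac{\Gamma}{\log K}\,x\le C_1\sqrt{\Gamma u}.
\end{equation}

Play proceeds in epochs.
Suppose an epoch starts at $(r,u)=(\bar r,\bar u)$, where $\bar r=\alpha\sqrt{\Gamma\bar u}$ and $\alpha\ge0$.
The first epoch has $\alpha=0$, and \eqref{eq:guarantee} gives $\alpha\le C_1$ in every epoch.
Set
\[
\eta=\frac{\sqrt{\Gamma/\bar u}}{C_2-\alpha},\qquad w=w(x)=\frac{e^{\eta x}}{K}.
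\]
Since $\eta\le\sqrt{\Gamma/u_0}/(C_2-C_1)$, we may take $u_0$ so large that $e^{-\eta\delta}\ge1-\vartheta/2$ in every epoch, and also $\delta^2\le\eps u_0$.
In particular $e^{\eta\delta}\le2$.

Whenever $x=0$, nature marks an expert with $p\le1/K$.
It plays $g=\delta$ if $p\le w$, and $g=-\delta$ otherwise. This keeps $x\ge0$.
The epoch ends as soon as $u\ge(1+\eps)\bar u$, so $u\le(1+2\eps)\bar u$ throughout it.
Each round increases $Y=r+w/\eta$ by
\begin{equation}\label{eq:Y}
(w-p)g+\frac w\eta\bigl(e^{\eta g}-1-\eta g\bigr)
\ge|w-p|\,\delta+\tfrac12e^{-\eta\delta}\eta w\delta^2
\ge\Bigl(1-\frac\vartheta2\Bigr)\frac{\eta\delta^2}2\max\{p,w\}.
\end{equation}

\emph{The value of $w$ stays at most $\omega$.}
At any moment of the epoch when $r\ge\bar r-2\omega/\eta$, inequality \eqref{eq:guarantee} gives
\[
\frac{\eta x}{\log K}\le\frac{C_1(1+\eps)-\alpha}{C_2-\alpha}+\frac{2\omega}\Gamma\le1-\beta,
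\]
and hence $w\le K^{-\beta}\le\omega$.
This applies at the start of the epoch.
If $w\le\omega$ before a round, then $w\le2\omega$ after it. Since $Y\ge\bar r$, we then have $r\ge\bar r-2\omega/\eta$, so it applies again.

\emph{Progress.}
By \eqref{eq:guarantee} and the last step, $Y$ is bounded during the epoch.
By \eqref{eq:Y} and $w\ge1/K$, it grows by at least a fixed positive amount per round.
So the epoch ends, with $u=(1+\zeta)\bar u$ for some $\zeta\in[\eps,2\eps]$.
Summing \eqref{eq:Y} gives $r\ge\bar r+(1-\vartheta/2)\eta\zeta\bar u-\omega/\eta$ at that time. Hence
\[
\frac{r}{\sqrt{\Gamma\bar u}}
\ge\alpha+\frac{(1-\vartheta/2)\,\zeta}{C_2-\alpha}-\frac{\omega(C_2-\alpha)}\Gamma
\ge\alpha\Bigl(1+\frac\zeta2\Bigr)+\frac{\vartheta\eps}6-\frac{\vartheta\eps}{12}.
\]
The second inequality uses $\alpha(C_2-\alpha)\le C_2^2/4=2(1-\vartheta)$ and $C_2-\alpha<3$.
As $\sqrt{1+\zeta}\le\min\{1+\zeta/2,\ 2\}$, the next epoch starts with $\alpha$ larger by at least $\vartheta\eps/24$.
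After finitely many epochs this contradicts $\alpha\le C_1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rounds}}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
\emph{A one-dimensional inequality.}
Put $\Psi_t(y)=\frac{\sqrt t}2\psi(2y/\sqrt t)$ and $k_0=(\int_0^\infty e^{-s^2/2}ds)^{-1}$. Then
\[
\Psi_t(y)=k_0\int_0^\infty\frac{\cosh(\eta y)\,e^{-\eta^2t/8}-1}{\eta^2}\,d\eta .
\]
Indeed, both sides are even, equal $-\sqrt t/2$ at $y=0$, and have second derivative $2t^{-1/2}e^{2y^2/t}$.

Let $X$ have mean zero and take finitely many values, all in an interval of length one.
Hoeffding's lemma, $\E e^{\eta X}\le e^{\eta^2/8}$, gives $\E\cosh(\eta(y+X))\le e^{\eta^2/8}\cosh(\eta y)$.
So $\E\Psi_t(y+X)\le\Psi_{t-1}(y)$ for $t\ge2$, and $\E\Psi_1(X)\le0$.
For any $y'\ge y$ we have $\varphi_t(y+X)\le a\Psi_t(y'+X)+\beta(y'+X)$.
Taking expectations and minimizing over $y'$ yields
\begin{equation}\label{eq:super}
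\E\varphi_t(y+X)\le\varphi_{t-1}(y)\quad(t\ge2),\qquad \E\varphi_1(X)\le0 .
\end{equation}

\emph{The potential does not increase.}
For $t\ge2$ let $\lambda$ be the shift for $W_{\varphi_{t-1}}(S_{t-1})$, and for $t=1$ let $\lambda=0$.
Put $y_i=S_{t-1}(i)-\lambda$ and $m=\lambda-\mu_t$.
Let $\ell_i$ be the affine function that agrees with the convex function $c\mapsto\varphi_t(y_i+m-c)$ at $c=0$ and $c=1$.
It lies above that function on $[0,1]$ and below it elsewhere. By \eqref{eq:secant}, its slope is $-p_t(i)/\pi(i)$.
Using the shift $\mu_t+\inner{p_t}{c_t}$ in \eqref{eq:W},
\[
W_{\varphi_t}(S_t)\le\mu_t+\inner{p_t}{c_t}+\sum_i\pi(i)\,\ell_i(c_t(i))=\lambda+\sum_i\pi(i)\,\ell_i(m).
\]
If $m\in[0,1]$, then $\ell_i(m)=\E\varphi_t(y_i+X)$, where $X$ is $m$ minus a Bernoulli variable of mean $m$.
Otherwise $\ell_i(m)\le\varphi_t(y_i)$, which is the case $X=0$.
In both cases \eqref{eq:super} gives $W_{\varphi_t}(S_t)\le W_{\varphi_{t-1}}(S_{t-1})$ for $t\ge2$, and $W_{\varphi_1}(S_1)\le0$.
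Since $\varphi_T^*=\frac{\sqrt T}2F^*$, it follows from \eqref{eq:gap} that
\begin{equation}\label{eq:fdiv}
R_T(\nu)\le\frac{\sqrt T}2\sum_i\pi(i)\,F^*\Bigl(\frac{\nu(i)}{\pi(i)}\Bigr).
\end{equation}
For $r\ge0$, the definition of $F$ gives
\[
F^*(r)=\sup_{x'}\{(r-\beta)x'-a\psi(x')\}=a\bigl(x\psi'(x)-\psi(x)\bigr),\qquad\text{where }a\psi'(x)+\beta=r .
\]

\emph{Part (a).}
The parameters are chosen so that $r=K$ corresponds to $x=\gamma_K$, and $r=0$ to $x=x_0$.
For a point mass $\nu$, the sum in \eqref{eq:fdiv} is therefore
\[
\frac aK\Bigl[\gamma_K\bigl(\psi'(\gamma_K)-\psi'(x_0)\bigr)-\psi(\gamma_K)-(K-1)\psi(x_0)\Bigr]=\gamma_K ,
\]
by \eqref{eq:gammaK}.
To bound $\gamma_K$, put $s=\gamma_K^2/2$. From \eqref{eq:gammaK}, the inequality $\psi\ge-1$, and the power series of $\psi$,
\[
K\ge1+\psi(\gamma_K)=\sum_{k\ge0}\frac{s^{k+1}}{(k+1)!\,(2k+1)}\ge\sum_{k\ge0}\frac{s^{k+1}}{2\,(k+2)!}=\frac{e^s-1-s}{2s}.
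\]
So $(e^s-1)/s\le2K+1$, and the left side is increasing in $s$.
The number $s_0=\log K+\log\log K+3$ satisfies $0<s_0\le5\log K$ and $e^{s_0}-1\ge19K\log K$.
Thus $(e^{s_0}-1)/s_0>2K+1$, which gives $s\le s_0$.

\emph{Part (b).}
For $w\ge0$ we have $\psi'(w+\frac12)\ge e^{w^2/2}-1$.
For $w\ge\frac12$ this follows from Jensen's inequality applied to $\int_{w-1/2}^{w+1/2}e^{s^2/2}ds$. For $w<\frac12$ the left side is at least $\frac12>e^{1/8}-1$.
So the solution of $\psi'(x)=r$ has $x\le\frac12+\sqrt{2\log(1+r)}$.
Also $F^*(r)=rx-\psi(x)\le1+rx$.
By Jensen's inequality and \eqref{eq:log2}, the sum in \eqref{eq:fdiv} is at most $\frac32+\sqrt{2(\KL(\nu\|\pi)+\log2)}$.
\end{proof}

The lower bound uses an elementary version of Pickands' estimate \cite{P69} for high crossings of the Ornstein--Uhlenbeck process.
Write $\bar\Phi$ for the standard normal tail.
Recall that $\bar\Phi(x)e^{x^2/2}$ is decreasing, and is of order $1/x$ as $x\to\infty$.

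\begin{lemma}[Crossing in a short window]
\label{lem:cross}
Let $1\le h\le x$, $m=\lceil x^2/h^2\rceil$, and $s_j=e^{j/x^2}$ for $0\le j<m$.
Let $Z_1,\dots,Z_n$ be independent standard Brownian motions, where $n\ge66\log x/(m\bar\Phi(x))$.
Let $\sigma$ be the first $s_j$ at which $Z_i(s_j)>x\sqrt{s_j}$ for some $i$, and let $I$ be the least such $i$.
If there is no such time, put $\sigma=s_{m-1}$ and $I=1$. Then
\[
1\le\E\sqrt\sigma\le1+h^{-2},\qquad \E Z_I(\sigma)\ge x\,\E\sqrt\sigma-4/x .
\]
\end{lemma}

\begin{proof}
The first claim holds because $1\le\sqrt{s_j}\le e^{1/(2h^2)}\le1+h^{-2}\le2$.

The variables $X_j=Z_1(s_j)/\sqrt{s_j}$ are standard normal, and their correlation at lag $l$ is $\varrho=e^{-l/(2x^2)}$.
For $1\le l<m$ we have $\frac{1-\varrho}{1+\varrho}=\tanh\frac{l}{4x^2}\ge\frac l{8x^2}$. Hence
\[
\Pr(X_j>x,\ X_{j+l}>x)\le\Pr(X_j+X_{j+l}>2x)=\bar\Phi\Bigl(x\sqrt{\tfrac2{1+\varrho}}\Bigr)\le\bar\Phi(x)\,e^{-l/16}.
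\]
The number of $j$ with $X_j>x$ has mean $m\bar\Phi(x)$. Since $\sum_{l\ge1}e^{-l/16}\le16$, its second moment is at most $33m\bar\Phi(x)$.
By Cauchy--Schwarz, it is positive with probability at least $m\bar\Phi(x)/33$.

By independence, the event $\mathcal N$ that no motion crosses has probability at most $\exp(-nm\bar\Phi(x)/33)\le x^{-2}$. Therefore
\[
\E Z_I(\sigma)\ge x\bigl(\E\sqrt\sigma-2\Pr(\mathcal N)\bigr)-\sqrt{s_{m-1}\Pr(\mathcal N)}\ge x\,\E\sqrt\sigma-4/x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:rounds}(a).
For the lower bound, suppose that a learner guarantees $\max_iS_T(i)\le\frac\gamma2\sqrt T+A$.

\emph{Parameters.}
Let $n=\lfloor K/2\rfloor$. For an absolute constant $C$ chosen below, define $x>0$ by
\[
x^2/2=\log K+\tfrac12\log\log K-2\log\log\log K-C .
\]
Let $h>0$ solve $\bar\Phi(h)=h/x$, and call this common value $\theta$.
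As $K\to\infty$ we have $h\to\infty$ and $h^2e^{h^2/2}\asymp x$, so
\begin{equation}\label{eq:h}
h^2/2=\log x-\log\log x+O(1)=\tfrac12\log\log K-\log\log\log K+O(1).
\end{equation}
In particular $1\le h\le x$ for large $K$.
The number of motions required by Lemma~\ref{lem:cross} is $O(e^{x^2/2}(\log x)^2/x)=O(e^{-C}K)$, with an absolute implied constant once $K$ is large.
Fix $C$ so that this number is at most $n$.

\emph{Nature's strategy.}
Form two groups of $n$ experts, labeled $0$ and $1$.
The losses are $c_t(i)=(1-\epsilon_t(i))/2$, where each $\epsilon_t(i)$ is a fair sign. A leftover expert, if there is one, has $\epsilon_t(i)=0$.
Fix integers $M$ and $N$, and put $d_k=\theta^{-2k}$.

Play runs in stages $k=0,1,\dots,N$.
In stage $k$, group $k\bmod2$ is \emph{free}: its members receive independent signs.
The other group is \emph{locked}: in each round its members share one further independent sign.
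We draw an infinite sequence of such rounds for every stage in advance, all independently.
Let $\xi_k$ be the sum of the first $\lfloor Md_k\rfloor$ shared signs of stage $k$.
Let $Z_i^k(s)$ be the sum of the first $\lfloor Md_ks\rfloor$ signs of its $i$-th free expert.
Divide both by $\sqrt{Md_k}$, keeping the same names.

After $\lfloor Md_k\rfloor$ rounds of stage $k$, nature moves to stage $k+1$ if $\xi_k>h$ and $k<N$.
Otherwise it sets $J=k$ and applies the rule of Lemma~\ref{lem:cross} to $Z_1^J,\dots,Z_n^J$, obtaining $(\sigma,I)$.
It stops the game at round $\lfloor Md_J\sigma\rfloor$ of this stage, and selects the $I$-th free expert, which we call $i^*$.

The total number of rounds $\tau$ is a bounded stopping time, and each $\epsilon_t$ has mean zero given the past.
We have $2S_\tau(i^*)=\sum_{t\le\tau}(\epsilon_t(i^*)-\inner{p_t}{\epsilon_t})$.
Optional stopping for the martingale $\sum_t\inner{p_t}{\epsilon_t}$ therefore gives
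\[
\E\sum_{t\le\tau}\epsilon_t(i^*)\le\gamma\,\E\sqrt\tau+2A .
\]

\emph{The Gaussian limit.}
Divide by $\sqrt M$ and let $M\to\infty$, with $K$ and $N$ fixed.
By the central limit theorem, the finite vector $(\xi_k,Z_i^k(s_j))_{k,i,j}$ converges in law to the corresponding vector for independent standard normals $\xi_k$ and Brownian motions $Z_i^k$.
The triple $(J,\sigma,I)$ is a function of this vector, and is locally constant outside a set that is null in the limit.
The second moments of the vector are bounded in $M$, and $\tau/M$ is bounded, so the expectations converge.
Keeping the same notation for the limit, we obtain
\begin{equation}\label{eq:limit}
\E\Bigl[\sqrt{d_J}\,Z_I^J(\sigma)+\sum_{\substack{k<J\\J-k\text{ odd}}}\sqrt{d_k}\,\xi_k+\sum_{\substack{k<J\\J-k\text{ even}}}\sqrt{d_k}\,Z_I^k(1)\Bigr]
\le\gamma\,\E\sqrt{d_J\sigma+\textstyle\sum_{k<J}d_k}\,.
\end{equation}

\emph{Evaluating the two sides.}
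The index $J$ depends only on the $\xi_k$, so it is independent of the Brownian motions.
It has $\Pr(J=k)=\theta^k(1-\theta)$ for $k<N$, and $\Pr(J=N)=\theta^N$. Hence
\[
\Sigma:=\E\sqrt{d_J}=N(1-\theta)+1 .
\]
Given $J$, the pair $(\sigma,I)$ depends only on $Z^J$.
So the first term on the left of \eqref{eq:limit} has mean $\Sigma\,\E Z_I(\sigma)$, in the notation of Lemma~\ref{lem:cross}, and the third has mean zero.
In the second term every $\xi_k$ exceeds $h$. Keeping only $k=J-1$ shows that its mean is at least $h\theta\,\E[\sqrt{d_J};\,J\ge1]\ge h\theta(\Sigma-1)$.
On the right, $\sum_{k<J}d_k\le d_J\theta^2/(1-\theta^2)$ and $\sigma\ge1$, so the expectation is at most $\Sigma\,\E\sqrt\sigma/\sqrt{1-\theta^2}$.

Divide by $\Sigma$ and let $N\to\infty$. By Lemma~\ref{lem:cross} and $\theta=h/x$,
\[
\gamma\ge\sqrt{1-\theta^2}\;\frac{\E Z_I(\sigma)+h\theta}{\E\sqrt\sigma}
\ge\sqrt{1-\frac{h^2}{x^2}}\,\Bigl(x+\frac{h^2-5}{x}\Bigr).
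\]
Squaring gives $\gamma^2\ge x^2+h^2-10-2h^4/x^2$, and the last term tends to zero.
With the definition of $x$ and \eqref{eq:h}, this is
\[
\gamma^2/2\ge\log K+\log\log K-3\log\log\log K-O(1).\qedhere
\]
\end{proof}

\end{document}
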